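# Learning Attention Weights from Few Output Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention-based operator learning methods such as LOCA write each output function as an average of $n$ input features, with weights that depend on the query location. They are trained from $N$ examples with $P$ output measurements each. We ask how the accuracy with which the span of the weights can be learned depends on the position of $P$ relative to $n$. For exact measurements at random queries, an unknown encoder, and nondegenerate $\alpha$-smooth weights on a cube of dimension $d\ge3$, we determine the minimax rate for every fixed $P$. It is $N^{-\alpha/(2\alpha+d)}$ for $2\le P\le n-2$, $(N\log N)^{-\alpha/(2\alpha+d)}$ for $P=n-1$, $N^{-\alpha/(\alpha+d)}$ for $P=n$, and $N^{-\alpha/d}$ for $P>n$. For $d=2$ the last two rates are unchanged and the first two hold up to logarithms. The gain at $P=n$ occurs even though generic weights can interpolate the entire data set. It comes from nearly singular sets of queries, and every interpolating model in the class with bounded features attains it.

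## 1 Introduction

Many operator learning architectures express an output function as a finite combination of learned functions of the query, with coefficients computed from the input. The DeepONet [2] is the best known example. In the LOCA model of Kissas et al. [1], the $n$ functions of the query are attention weights, coupled across locations by a kernel with a trainable lift. One purpose of this design is to learn from a small number $P$ of output measurements per example.

For example, the climate benchmark in [1] uses $P=144$ pressure values per day and $n=100$ features, while the Mechanical MNIST benchmark uses $P=56$ and $n=500$. In the first case each example imposes equations on the attention weights. In the second, a flexible encoder can match all the labels with almost any weights. This raises a question: what do the data reveal about the weights as $P$ passes through $n$?

Functional data analysis offers one answer. Hall, Müller and Wang [6] showed that, with noisy measurements, principal components can be estimated at the nonparametric regression rate for every fixed $P\ge2$, and no faster. Yan and Yao [7] recently obtained minimax rates for principal subspaces from sparse to dense designs, where transitions occur as $P$ grows with $N$.

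Labels produced by a numerical solver are nearly exact, however, and exact matrix completion suggests a different answer. There, a column of a rank $n$ matrix with $n+1$ observed entries places one constraint on the column space, and a generic column with $n$ observed entries places none [8].

We show that with continuous queries in two or more dimensions, neither picture is complete. Random queries are occasionally close to a configuration in which the attention vectors are linearly dependent. Such examples are informative enough to change the optimal rate before any algebraic constraint appears. Our contributions are the following.

- **Sharp Rates:** We find the minimax rate for every fixed $P$ when $d\ge3$, and its exponent for every fixed $P$ when $d=2$. Two intermediate regimes appear, at $P=n-1$ and $P=n$.
- **Guarantees for Interpolation:** For $P\ge n$, every exact fit with bounded features is rate optimal. We also find the exact worst-case rate of such fits for $n+2-d\le P<n$, where it is suboptimal.
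- **Data Efficiency:** With a fixed coupling kernel and $P=n$, the error is at most $1/N$ up to logarithms.
- **Distribution-Free Analysis:** The upper bounds require only that the features be bounded and have a nonsingular second moment matrix.

Section 2 states the problem and Section 3 develops the main tool. Sections 4 and 5 give the guarantees and the estimators. Section 6 compares them with earlier work, and Section 7 discusses their limitations. Proofs are in the appendices.

## 2 Problem Formulation

Let $\mathcal Y=[0,1]^d$ with $d\ge2$, let $n\ge d+2$, and let $\Delta^n\subset\mathbb R^n$ be the probability simplex. Inputs are drawn from an atomless Borel probability measure $\nu$ on a compact set $\mathcal U$ of input functions. The ground truth operator is
$$\mathcal G(u)(y)=\mathbb E_{\varphi(y)}[v(u)]=v(u)\cdot\varphi(y).$$

Fix $\alpha>1$ and $L,\eta>0$. An encoder $v:\mathcal U\to\mathbb R^n$ is *admissible* if it is continuous, $|v|\le1$, and $\Sigma:=\mathbb E[vv^\top]\succeq\eta I$. The weights belong to
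$$\mathcal W=\Big\{\varphi:\mathcal Y\to\Delta^n\ :\ \|\varphi\|_{C^\alpha}\le L,\quad \int_{\mathcal Y}\varphi\varphi^\top\succeq\eta I,\quad D\varphi^\top D\varphi\succeq\eta I\Big\},$$
where $C^\alpha$ is the Hölder space. The second condition says that no weight is redundant. The third says that the weights respond to every direction of motion of the query. The set $\mathcal W$ is compact in $C^1$. For lower bounds we take $L$ large and $\eta$ small in terms of $d,n,\alpha$.

The Kernel-Coupled Attention (KCA) weights of [1] are
$$\varphi(y)=\sigma\Big(\int_{\mathcal Y}\kappa(y,y')g(y')\,dy'\Big),\qquad \kappa(y,y')=\frac{e^{-\beta|q(y)-q(y')|^2}}{\sqrt{\deg(y)\deg(y')}},\tag{1}$$
where $\sigma$ is the softmax, $q:\mathcal Y\to\mathbb R^l$ is the lift, and $\deg(y)=\int e^{-\beta|q(y)-q(z)|^2}dz$. They are $C^\alpha$ whenever $q$ is. Conversely, generic $C^\alpha$ weights have exactly this form.

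**Proposition 2.1 (Exact Realization by KCA).** *Let $\varphi\in C^\alpha(\mathcal Y,\Delta^n)$ have positive entries, with $1,\log\varphi_1,\dots,\log\varphi_n$ linearly independent. Then (1) holds for some $\beta>0$ and $q,g\in C^\alpha(\mathcal Y,\mathbb R^n)$.*

*Proof.* See Appendix B. ∎

Since the encoder is unknown, we aim to recover the span $V_\varphi=\{a\cdot\varphi:a\in\mathbb R^n\}$. We measure the error of a subspace $V\subset L^1(\mathcal Y)$ by
$$\rho(\varphi,V)=\sup_{|a|\le1}\operatorname{dist}_{L^1}(a\cdot\varphi,V).$$
As shown in Appendix A,
$$\eta\,\rho(\varphi,V)\le\mathbb E_u\operatorname{dist}_{L^1}(\mathcal G(u),V)\le\rho(\varphi,V).\tag{2}$$
Thus $\rho$ is, up to a constant, the part of the prediction error that no choice of encoder can remove.

**Problem 1.** *Draw inputs $u^1,\dots,u^N\sim\nu$ and uniform queries $y^i_1,\dots,y^i_P\in\mathcal Y$, all independently. Given these and the values $s^i(y^i_j)$, where $s^i=\mathcal G(u^i)$, determine*
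$$\mathcal R_N(P)=\inf_{\hat V}\ \sup_{\varphi\in\mathcal W,\ v\text{ admissible}}\mathbb E\,\rho(\varphi,\hat V),$$
*where $\hat V$ ranges over estimated subspaces of dimension at most $n$.*

Throughout we write
$$k=n+1-P.$$
Unless stated otherwise, constants $c,C$ and those implicit in $\asymp$ depend only on $d,n,P,\alpha,L,\eta$ and the feature bound $B$ introduced below.

## 3 Proposed Approach: Learning from Nearly Singular Queries

### 3.1 Bounded Fits

**Definition 3.1 (Bounded Fit).** Fix $B\ge2$. Weights $\psi\in\mathcal W$ *fit* a function $h$ at $\mathbf y=(y_1,\dots,y_P)$ to tolerance $\epsilon$ if some $a$ with $|a|\le B$ satisfies $|a\cdot\psi(y_j)-h(y_j)|\le\epsilon$ for all $j$. They *fit the data* if they fit each $s^i$ at its queries. The fit is *exact* if $\epsilon=0$.

This covers any LOCA model with weights in $\mathcal W$, features bounded by $B$, and training residuals at most $\epsilon$. The bound is essential. Let $\Psi(\mathbf y)$ be the matrix with rows $\psi(y_j)^\top$. If $P\le n$ and $\psi$ is analytic, this matrix almost surely has full row rank, so unrestricted features can match any labels.

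To see how the bound helps, take $P=n$. Exchanging two queries along disjoint paths reverses the sign of $\det\Psi$, so $\Psi$ is singular at some distinct queries. This is the classical Mairhuber obstruction to multivariate interpolation [11]. Near such a configuration, a bounded fit forces the labels to satisfy an approximate linear relation.

Rank deficient $P\times n$ matrices have codimension $k$, which suggests that an error of size $\delta$ is detected with probability about $\delta^k$. The difficulty is to show that these relations detect *every* error, including oscillatory ones, with a uniform constant.

### 3.2 Anchor Coordinates

For $\psi\in\mathcal W$ let
$$T_\psi(y)=\operatorname{span}\{\psi(y),\partial_1\psi(y),\dots,\partial_d\psi(y)\}.$$
This space has dimension $d+1$, because the derivatives are independent and their entries sum to zero.

Interior points $\mathbf w=(w_1,\dots,w_n)$ are *anchors* if the vectors $\psi(w_m)$ form a basis. Define Lagrange functions $\ell_m$, an interpolant $\Pi_{\mathbf w}h\in V_\psi$, and a map $X$ by
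$$\psi(y)=\sum_m\ell_m(y)\psi(w_m),\qquad \Pi_{\mathbf w}h=\sum_m h(w_m)\ell_m,\qquad X(y,\lambda)=\lambda\big(\ell_1(y),\dots,\ell_{d+1}(y)\big).$$
The anchors are *adapted* to $y_0$ if $DX(y_0,1)$ is invertible and $\ell_1(y_0)\ne0$. When $y_0\in\partial\mathcal Y$, we also require that the $y$-component of $DX(y_0,1)^{-1}e_{d+1}$ point strictly into the cube.

**Lemma 3.1 (Existence of Adapted Anchors).** *Let $\psi\in\mathcal W$ and $y_0\in\mathcal Y$. Let $O$ be the set of interior points $w$ with $\psi(w)\notin T_\psi(y_0)$.*

*(a) If $y_0$ is interior, any anchors are adapted to $y_0$ after reordering.*

*(b) For each $w\in O$ there are anchors adapted to $y_0$ with $w_n=w$.*

*(c) The vectors $\psi(w)$, $w\in O$, span $\mathbb R^n$.*

*Proof.* See Appendix C. ∎

### 3.3 Probes

Evaluating the residual $h-\Pi_{\mathbf w}h$ at one point takes $n+1$ values of $h$. The next lemma recovers its averages from random functionals that use only $P\le n$ values and nearly annihilate $V_\psi$.

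**Lemma 3.2 (Unbiased Probes).** *Let $1\le k\le d-1$, and let $\mathbf w^0$ be adapted to $y_0$ for $\psi^0\in\mathcal W$. There are a relative neighborhood $U$ of $y_0$ and constants $r,C>0$, depending on these choices, with the following property.*

*For all $\psi\in\mathcal W$ near $\psi^0$ in $C^1$ and all $\mathbf w$ near $\mathbf w^0$, there are a random element $\xi$ and functionals*
$$\Lambda_\zeta h=\sum_{j=1}^P c_j\,h(y_j),\qquad \zeta\in\mathbb R^k,\ |\zeta|\le r,$$
*whose coefficients and points depend on $(\xi,\zeta)$, such that:*

*(i) $|c_j|\le C$, $\ |\Lambda_\zeta\psi|\le C|\zeta|$, and $|\Lambda_\zeta h-\Lambda_0h|\le C|\zeta|\,\|h\|_{C^1}$.*

*(ii) We have $y_P=w_n$. If $\mathbf w$ is uniform on a fixed small product of cubes around $\mathbf w^0$, and $\zeta$ is independent and uniform on its ball, then $(y_1,\dots,y_P)$ has a density bounded uniformly in $\psi$.*

*(iii) For each $\theta\in L^\infty(U)$ there is a random variable $\Theta(\xi)$ with $\|\Theta\|_{L^p}\le C\|\theta\|_{L^p}$ for $p=2,\infty$, such that for every $\zeta$ and every continuous $h$,*
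$$\mathbb E_\xi[\Theta\,\Lambda_\zeta h]=\int_U\theta\,(h-\Pi_{\mathbf w}h).$$

*Proof.* See Appendix D. ∎

A first consequence is the detection probability suggested above.

**Proposition 3.1 (Detection of Incorrect Weights).** *Let $1\le k\le d-1$, let $\varphi,\psi\in\mathcal W$, and let $v$ be admissible. The probability that $\psi$ fails to fit one random example to tolerance $\epsilon$ is at least*
$$c\,\big(\rho(\varphi,V_\psi)-C\epsilon\big)_+^k.$$

*Proof.* See Appendix E. ∎

## 4 Theoretical Guarantees

**Theorem 4.1 (Minimax Rates).** *For $d\ge3$ and fixed $P$, as $N\to\infty$,*
$$\mathcal R_N(P)\asymp\begin{cases}1,&P=1,\\ N^{-\alpha/(2\alpha+d)},&2\le P\le n-2,\\ (N\log N)^{-\alpha/(2\alpha+d)},&P=n-1,\\ N^{-\alpha/(\alpha+d)},&P=n,\\ N^{-\alpha/d},&P\ge n+1.\end{cases}$$
*For $d=2$ the cases $P=1$ and $P\ge n$ are unchanged, and for $2\le P\le n-1$,*
$$c\,(N\log^PN)^{-\alpha/(2\alpha+2)}\le\mathcal R_N(P)\le C\,N^{-\alpha/(2\alpha+2)}.$$
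*The same bounds hold if the true weights are also required to have the KCA form (1).*

*Proof.* The upper bounds are proved in Appendix G and the lower bounds in Appendix H. ∎

For $2\le P\le n-2$, reaching error $\delta$ therefore takes about $\delta^{-2-d/\alpha}$ examples. Measurement $n-1$ saves a logarithm, and measurements $n$ and $n+1$ each lower the exponent by one. At $P=n$ the rate is faster than $N^{-1/2}$ whenever $\alpha>d$.

The next theorem describes what is achieved by simply fitting the data.

**Theorem 4.2 (Accuracy of Bounded Fits).**

*(a) Let $1\le k\le d-1$, and let $\mathcal V\subset\mathcal W$ contain an $\epsilon$-net of itself, in the supremum norm, of size $e^H$. With probability at least $1-e^{-t}$, every $\psi\in\mathcal V$ that fits the data to tolerance $\epsilon$ satisfies*
$$\rho(\varphi,V_\psi)\le C\Big(\epsilon+\Big(\frac{H+t}{N}\Big)^{1/k}\Big).$$

*(b) For $0\le k\le d-1$,*
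$$\sup_{\varphi,v}\ \mathbb E\sup\big\{\rho(\varphi,V_\psi):\psi\in\mathcal W\text{ fits the data exactly}\big\}\asymp N^{-\alpha/(k\alpha+d)}.$$

*Proof.* The upper bounds are proved in Appendix F and the lower bound in Appendix H. ∎

Part (a) tolerates arbitrary label errors of size $\epsilon$, since a fit to the corrupted labels is a fit to the true ones with tolerance $2\epsilon$. It also applies to the much smaller class obtained by fixing the coupling kernel.

**Corollary 4.1 (Fixed Coupling Kernel).** *Let $P=n$. Fix $\beta$, a continuous lift $q:\mathcal Y\to\mathbb R^l$, and a bound on $\|g\|_{L^2}$. With probability at least $1-1/N$, every $\psi\in\mathcal W$ of the form (1) that fits the data to tolerance $1/N$ satisfies*
$$\rho(\varphi,V_\psi)\le C\,(\log N)^{l+1}/N,$$
*where $C$ also depends on these fixed choices.*

*Proof.* See Appendix F. ∎

## 5 Implementation Aspects

Three estimators attain the rates of Theorem 4.1.

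- **For $P\ge n$,** return the span of any exact bounded fit in $\mathcal W$.
- **For $2\le P\le n-2$,** estimate averages of the kernel $\mathbb E[s(y)s(y')]$ by piecewise polynomial projection.
- **For $P=n-1$,** compute the previous estimator from half of the examples. Build probes from it, and estimate the same kind of averages from the other half.

In the last case a probe has variance of order $|\zeta|^2$, down to the accuracy of the first estimate. Inverse variance weighting gains a factor $\int|\zeta|^{-2}d\zeta$, which diverges logarithmically because $\zeta\in\mathbb R^2$.

## 6 Connections to Existing Results

### 6.1 Operator Learning

The quantity in (2) is an $L^1$ version of the reconstruction error of Lanthaler, Mishra and Karniadakis [3]. The data complexity bounds of [4, 5] concern the whole operator and are driven by the infinite-dimensional input space. Our rates concern the decoder and do not depend on that space.

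### 6.2 Functional Data and Subspace Learning

The closest statistical result is that of Hall, Müller and Wang [6]. Their lower bound $N^{-2/5}$, for $\alpha=2$ and $d=1$, holds for finite rank processes and every fixed $P\ge2$, and assumes Gaussian measurement noise. Our estimator for small $P$ follows their covariance smoothing idea. Theorem 4.1 shows that for $d\ge3$ the regression rate remains optimal without noise exactly when $2\le P\le n-2$.

In finite dimensions, Gonen et al. [9] showed that one observed coordinate per example is insufficient and two suffice; see also [10]. The determinant constraint that we use at $P=n+1$ is the one underlying [8]. The rate in that regime agrees with the known rate for recovering a single function from random exact samples [14].

### 6.3 Nonregular Estimation

The rates $1/N$ and $(N\log N)^{-1/2}$ are classical for parametric densities with singularities [12], and the exponent $\alpha/(\alpha+d)$ is familiar from boundary estimation [13]. Here the singularity comes from the geometry of the queries. It is present for every admissible law of the features, however smooth.

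## 7 Discussion

The number of features determines how many output measurements are most useful. With exact labels, the large gains occur at $P=n$ and $P=n+1$, and any further fixed number of measurements affects only the constant. The gain at $P=n$ is available to any training procedure that fits the labels while keeping the features bounded and the weights in $\mathcal W$.

The results have several limitations. They assume outputs of exact rank $n$ and are asymptotic in $N$ with $n$ fixed. Some constants come from compactness arguments, so we make no quantitative claim about the benchmarks of [1]. We do not address computational cost or the error of the learned encoder. The logarithmic factors for $d=2$ and $2\le P<n$ remain undetermined. We also leave out $d=1$, where Chebyshev systems exist and the mechanism of Section 3 can fail.

## Appendix A: Nomenclature and Standard Facts

We write $[m]=\{1,\dots,m\}$, $|\cdot|$ for the Euclidean norm or the volume of a set, and $\|\cdot\|_p$ for the $L^p$ norm. For a $P\times n$ matrix with $P\le n$, $\sigma_{\min}$ is its $P$-th singular value.

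For $\varphi\in\mathcal W$ we have $|\varphi|\le1$. Together with $\|f\|_2^2\le\|f\|_1\|f\|_\infty$ this gives
$$\eta|a|\le\|a\cdot\varphi\|_1\le\|a\cdot\varphi\|_\infty\le|a|.\tag{3}$$
Since $|A^\top a|\ge\|a\cdot A\psi\|_1$, it follows that for $\varphi,\psi\in\mathcal W$,
$$\|A\psi-\varphi\|_1\le\eta/2\quad\Longrightarrow\quad\|A^{-1}\|\le2/\eta.\tag{4}$$

To prove (2), let the unit vector $a_0$ maximize the seminorm $a\mapsto\operatorname{dist}_{L^1}(a\cdot\varphi,V)$. By the Hahn–Banach theorem this seminorm is at least $\rho\,|a\cdot a_0|$, and $\mathbb E|v\cdot a_0|\ge\mathbb E(v\cdot a_0)^2\ge\eta$. The upper bound is immediate.

We use three standard facts about a bounded subset of $C^\alpha$ on a box.

- **(F1)** It has an $\epsilon$-net in the supremum norm of size $\exp(C\epsilon^{-d/\alpha})$ [16].
- **(F2)** The $L^2$ projection onto piecewise polynomials of degree less than $\alpha$, on a regular grid of $M$ cells, has uniform error at most $CM^{-\alpha/d}$.
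- **(F3)** Its elements satisfy $\|f\|_\infty\le C\|f\|_1^{\alpha/(\alpha+d)}$. Indeed, (F2) gives $\|f\|_\infty\le CM^{-\alpha/d}+CM\|f\|_1$.

## Appendix B: Proof of Proposition 2.1

Put $f=\log\varphi$. For $q$ near $f$ in $C^\alpha$, let $\bar q=\int q$ and $\tilde q=q-\bar q$. The matrix $S=\int\tilde q\tilde q^\top$ is invertible by the independence assumption. Set $p=S^{-1}\tilde q$ and
$$g=\bar q+\tfrac14\int|\tilde q|^2p+\frac{p}{2\beta},\qquad F(q,\beta)=\int\kappa(\cdot,y')g(y')\,dy'.$$
Expanding (1) gives
$$\kappa(y,y')=1+\beta\Big(2\tilde q(y)\cdot\tilde q(y')-\tfrac12|\tilde q(y)|^2-\tfrac12|\tilde q(y')|^2+\operatorname{tr}S\Big)+O(\beta^2).$$
Since $C^\alpha$ is a Banach algebra and $\int p=0$, the map $F$ extends analytically to $\beta=0$ with values in $C^\alpha$. Since $\int p\tilde q^\top=I$, the expansion gives $F(q,0)=q$. The implicit function theorem therefore solves $F(q,\beta)=f$ for small $\beta>0$. Finally, $\sigma(f)=\varphi$. ∎

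## Appendix C: Proof of Lemma 3.1

Write $T=T_\psi(y_0)$.

(a) Among the $n$ coordinate functionals of the basis $\{\psi(w_m)\}$, some $d+1$ are independent on $T$. One of these is nonzero at $\psi(y_0)$. List them first, starting with that one.

(b) Choose interior points $w_{d+2},\dots,w_n=w$ whose images under $\psi$ span a complement $S$ of $T$. Put $w_1=y_0$ and $w_{j+1}=y_0+tz_j$ for $j\in[d]$, where $z_1,\dots,z_d$ is a basis of strictly inward vectors.

Identify $(\dot y,\dot\lambda)\in\mathbb R^{d+1}$ with $D\psi(y_0)\dot y+\dot\lambda\psi(y_0)$ modulo $S$. Then $\psi(w_1)$ corresponds to $(0,1)$, and $\psi(w_{j+1})$ to $(tz_j,1)+o(t)$. For small $t>0$ these vectors form a basis, and they are the columns of $DX(y_0,1)^{-1}$. Also $\ell_1(y_0)=1$. All the required conditions are open, so we may move $w_1$ slightly into the interior.

(c) The set $O$ is open, and it is nonempty because $n>d+1$. Suppose that $f=a\cdot\psi$ vanishes on $O$ with $a\neq0$. Let $O'$ be the set of interior points where $f\ne0$, which is nonempty by (3).

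On $O'$ we have $\psi\in T$. Hence $a$ does not annihilate $T$, and $T_\psi(y)=T$ on $O'$ and on its closure. It follows that $(f,\nabla f)\ne0$ on that closure. Conversely, every point with $(f,\nabla f)\ne0$ lies in the closure. So the closure of $O'$ in the open cube is both open and closed, and is the whole open cube. This contradicts the vanishing of $f$ on $O$. ∎

## Appendix D: Proof of Lemma 3.2

**Coordinates.** Extend the weights beyond the cube by a fixed bounded linear extension operator on $C^1$. Let $X^0$ be the map associated with $(\psi^0,\mathbf w^0)$, and let $x^0=X^0(y_0,1)$. By the inverse function theorem, for $(\psi,\mathbf w)$ near $(\psi^0,\mathbf w^0)$, the maps $X$ are uniformly bi-Lipschitz diffeomorphisms on a fixed ball around $(y_0,1)$. We take this ball inside $\{1/2<\lambda<2\}$. The images contain a fixed ball around $x^0$, in which all sets below will lie.

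By adaptedness we can choose a small $b>0$ such that $x^0+be_{d+1}$ has nonzero last coordinate and corresponds under $X^0$ to an interior point of $\mathcal Y$. Let $Q$ be a closed cube centered at $x^0$, and put $Q'=Q+be_{d+1}$. Choose $Q$ and $r$ small, and then $U$, $\tau>0$ and the neighborhood of $(\psi^0,\mathbf w^0)$ small, so that:

- $Q$ and $Q'$ are disjoint, $x_1\ne0$ on $Q\cup Q'$, and $x_{d+1}\ne0$ on $Q'$;
- $X^{-1}$ maps the $r$-neighborhood of $Q'$ into $\mathcal Y\times(1/2,2)$;
- $X(U\times[1-\tau,1+\tau])\subset Q$.

For $i\in[d]$ put $D_i=Q'$ and $p_i=d+1$. Put
$$D_{d+1}=Q'\cup\{x\in Q:X^{-1}(x)\in\mathcal Y\times\mathbb R\},\qquad p_{d+1}=1.$$
Then $|x_{p_i}|\ge c$ on $D_i$. Since $k+1\le d$, we can fix sets $I_i\subset[d+1]\setminus\{i\}$ of size $k+1$ that contain $p_i$.

**The probe.** Draw $i$ uniformly from $[d+1]$ and $x$ uniformly from $D_i$. Draw $z$ independently and uniformly from $Q'$, and set $\xi=(i,x,z)$. Write $I=I_i$ and $p=p_i$. Index $\zeta$ by $I\setminus\{p\}$, set $\zeta_p=0$, and define
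$$x'_m=x_m+\zeta_m\quad(m\in I),\qquad x'_m=z_m\quad(m\in[d+1]\setminus I).$$
The point $x'$ lies within distance $r$ of $Q'$. With $(y,\lambda)=X^{-1}(x)$ and $(y',\lambda')=X^{-1}(x')$, define
$$\Lambda_\zeta h=\lambda h(y)-\lambda'h(y')-\sum_{m\in[n]\setminus I}\big(\lambda\ell_m(y)-\lambda'\ell_m(y')\big)h(w_m).$$
This uses $2+n-(k+1)=P$ points, the last of which is $w_n$.

Define $R$ by $R(X(y,\lambda))=\lambda(h-\Pi_{\mathbf w}h)(y)$. For $m\in I$ we have $\lambda\ell_m(y)-\lambda'\ell_m(y')=-\zeta_m$. Therefore
$$\Lambda_\zeta h=R(x)-R(x')-\sum_{m\in I}\zeta_mh(w_m).\tag{5}$$

**Proof of (i).** The coefficients are bounded. For $h\in V_\psi$ we have $R=0$, so (5) gives the second bound. The third holds because $X^{-1}$ and the $\ell_m$ are uniformly Lipschitz.

**Proof of (ii).** Condition on $\mathbf w$ and $i$. The point $x$ has bounded density and $X$ is Lipschitz, so $y$ has bounded density.

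Given $x$, the $d$ coordinates $(x'_m)_{m\ne p}$ have bounded density. They satisfy $x'_m=x_p\ell_m(y')/\ell_p(y')$, where $|\ell_p(y')|=|x_p|/\lambda'\ge c$. They are thus a Lipschitz function of $y'$, and so $\mathbb P(y'\in E)\le C|E|$ for every Borel set $E$. Hence $(y,y')$ has bounded conditional density. Integrating over the unused anchors and averaging over $i$ proves (ii).

**Proof of (iii).** Let $\chi(\lambda)=3(\lambda-1)/(2\tau^3)$ on $[1-\tau,1+\tau]$, so that $\int\chi=0$ and $\int\lambda\chi=1$. Let $f$ be the density of the image under $X$ of the signed measure $\theta(y)\chi(\lambda)\,dy\,d\lambda$. Its $L^2$ and $L^\infty$ norms are at most $C$ times those of $\theta$, and
$$\int f=0,\qquad\int fR=\int_U\theta\,(h-\Pi_{\mathbf w}h).$$

We decompose $f$ one coordinate at a time, as in the usual proof of the Efron–Stein inequality [15]. Let $f^*=f(\cdot-be_{d+1})$, which is supported in $Q'$. Let $\mathsf A_i$ denote averaging over the $i$-th coordinate within $Q'$. Set
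$$f_i=(1-\mathsf A_i)\mathsf A_{i-1}\cdots\mathsf A_1f^*\quad(i\le d),\qquad f_{d+1}=f-f^*+\mathsf A_d\cdots\mathsf A_1f^*.$$
Then $f=\sum_if_i$, and $f_i$ is supported in $D_i$. Each $f_i$ integrates to zero along lines parallel to $e_i$. For $i=d+1$ this uses $\int f=0$.

Take $\Theta=(d+1)|D_i|f_i(x)$. It satisfies the norm bounds, and $\mathbb E[\Theta R(x)]=\int fR$. Since $i\notin I$, we have $\mathbb E[\Theta\mid i,x_I,z]=0$. For fixed $\zeta$, the last two terms of (5) depend only on $(i,x_I,z)$, so they contribute nothing. ∎

## Appendix E: Proof of Proposition 3.1

By compactness of $\mathcal W$, it suffices to treat $\psi$ in a $C^1$ neighborhood of a fixed $\psi^0$. Let $h=v(u)\cdot\varphi$, so that $\|h\|_{C^1}\le C$.

Fix interior points $z_1,\dots,z_n$ at which $\psi^0$ takes linearly independent values. For each $y_0\in\mathcal Y$, Lemma 3.1 provides adapted anchors. After reordering, which does not change $\Pi_{\mathbf w}$, they are also adapted to each $z_j$. Apply Lemma 3.2 at these $n+1$ points, with $\mathbf w$ uniform on a common small product of cubes.

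Finitely many of the neighborhoods $U$ of the points $y_0$ cover $\mathcal Y$, and we keep only the associated probes. Let $K$ be a union of balls around the $z_j$, each contained in all the retained neighborhoods of its center.

The $L^2(K)$ projection $\Pi_K$ onto $V_\psi$ is bounded from $L^1(K)$ to $L^\infty(\mathcal Y)$, uniformly for $\psi$ near $\psi^0$. Also $h-\Pi_Kh=(1-\Pi_K)(h-\Pi_{\mathbf w}h)$. Using (iii) with $\theta=\operatorname{sign}(h-\Pi_{\mathbf w}h)$, we obtain
$$\operatorname{dist}_{L^1}(h,V_\psi)\le C\sum_U\mathbb E_{\mathbf w}\|h-\Pi_{\mathbf w}h\|_{L^1(U\cup K)}\le C\sum_{\text{probes}}\mathbb E|\Lambda_0h|.$$
So one of the probes satisfies $\mathbb E|\Lambda_0h|\ge c\operatorname{dist}_{L^1}(h,V_\psi)$.

Suppose that $\psi$ fits $h$ at the points of $\Lambda_\zeta$, with feature vector $a$. By (i),
$$|\Lambda_0h|\le|\Lambda_\zeta(h-a\cdot\psi)|+|a\cdot\Lambda_\zeta\psi|+C|\zeta|\le C_1(\epsilon+|\zeta|).$$
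Enlarge $C_1$ so that $|\Lambda_0h|\le C_1r$ always holds. The fit fails whenever $|\zeta|<|\Lambda_0h|/C_1-\epsilon$. By (ii) and Jensen's inequality, the probability of failure at uniform queries is at least
$$c\,\mathbb E\big(|\Lambda_0h|/C_1-\epsilon\big)_+^k\ge c\,\big(\operatorname{dist}_{L^1}(h,V_\psi)-C\epsilon\big)_+^k.$$
Average over $u$, and apply Jensen's inequality and (2). ∎

## Appendix F: Proof of the Upper Bounds in Theorem 4.2 and of Corollary 4.1

### F.1 The Case $k\ge1$

Let $\epsilon'=(1+B)\epsilon$. Suppose a net point fails on one example, at tolerance $\epsilon'$, with probability greater than $(H+t)/N$. Then it fits all the data with probability at most $e^{-H-t}$. So with probability at least $1-e^{-t}$, no such net point fits the data.

If $\psi$ fits to tolerance $\epsilon$, its nearest net point $\bar\psi$ fits to tolerance $\epsilon'$. Proposition 3.1 then gives the stated bound for $\bar\psi$. By (3), best approximations have bounded coefficients, so $\rho(\varphi,V_\psi)\le\rho(\varphi,V_{\bar\psi})+C\epsilon$. This proves (a).

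For the upper bound in (b), take $\mathcal V=\mathcal W$ and $\epsilon=N^{-\alpha/(k\alpha+d)}$, use (F1), and integrate over $t$.

For Corollary 4.1, the scores in (1) equal $\deg(y)^{-1/2}F(q(y))$, where
$$F(z)=\int e^{-\beta|z-q(y')|^2}\deg(y')^{-1/2}g(y')\,dy'.$$
These functions extend to entire functions that are uniformly bounded on each polydisc. On $q(\mathcal Y)$ they are therefore within $\epsilon$ of Taylor polynomials of degree $C\log(1/\epsilon)$. Rounding the coefficients gives $H\le C\log^{l+1}(1/\epsilon)$, because the softmax is Lipschitz. Apply (a) with $\epsilon=1/N$ and $t=\log N$. ∎

### F.2 The Case $k=0$

For $f:\mathcal Y\to\mathbb R^n$ and a random example, let $D(f)$ be the determinant of the $(n+1)\times(n+1)$ matrix with rows $(f(y_j)^\top,s(y_j))$. Write $\mathbf w$ for the first $n$ queries. When $\Psi(\mathbf w)$ is invertible,
$$|D(\psi)|=|\det\Psi(\mathbf w)|\,|(s-\Pi_{\mathbf w}s)(y_{n+1})|.$$
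Moreover $\mathbb E|\det\Psi|\ge\mathbb E(\det\Psi)^2=n!\det\int\psi\psi^\top\ge n!\,\eta^n$. By (2), it follows that $\mathbb E|D(\psi)|\ge c\,\rho(\varphi,V_\psi)$.

Suppose that $\psi$ fits exactly and that $\delta/2<\rho(\varphi,V_\psi)\le\delta$, with $\delta\le1$ dyadic. There is a matrix $A$ with $\|A\|,\|A^{-1}\|\le C$ such that $f=A\psi$ belongs to
$$\mathcal H_\delta=\{f:\|f\|_{C^\alpha}\le C,\ \|f-\varphi\|_1\le C\delta\}.$$
For small $\delta$ this follows from (3) and (4), and otherwise we take $A=I$. Thus $D(f)$ vanishes on every training example, while
$$\mathbb E|D(f)|\ge c_1\delta.\tag{6}$$
On $\mathcal H_\delta$ we have $|D(f)-D(f')|\le C_1\|f-f'\|_\infty$. Since $D(\varphi)=0$, (F3) gives $|D(f)|\le C\delta^{\alpha/(\alpha+d)}$.

**Local entropy.** Consider the scales $\tau_j=2^j\delta$ with $j\ge-j_0$ and $\tau_j\le C\delta^{\alpha/(\alpha+d)}$. Apply (F2) to $f-\varphi$ with $M\asymp\tau_j^{-d/\alpha}$ cells. On each cell, the coefficients in a rescaled Legendre basis are at most $C$ times the mean of $|f-\varphi|$ there.

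Round these coefficients toward zero to multiples of $c\tau_j$. This produces an integer vector of length $M'\asymp M$ and $\ell^1$ norm at most $K=CM2^{-j}$. There are at most $(e(1+2M'/K))^K$ such vectors. So $\mathcal H_\delta$ contains a $\tau_j$-net of size $e^{H_j}$, where
$$H_j\le C\,(2^j\delta)^{-d/\alpha}\,2^{-j}(1+|j|).$$

**Summing over scales.** Put $t_j=\gamma N2^{-j-|j|d/(2\alpha)}$, with $\gamma>0$ to be chosen. Apply the union bound of F.1 to the events $|D(\bar f)|>C_1\tau_j$, for $\bar f$ in the net. Outside an event of probability $e^{-t_j}$, every $f\in\mathcal H_\delta$ whose training determinants vanish satisfies
$$\mathbb P\big(|D(f)|>2C_1\tau_j\big)\le(H_j+t_j)/N.$$
If this holds at all scales, then
$$\mathbb E|D(f)|\le C\delta\Big(2^{-j_0}+\sum_j2^j\frac{H_j+t_j}{N}\Big)\le C\delta\Big(2^{-j_0}+\gamma+C(j_0)\frac{\delta^{-d/\alpha}}{N}\Big).$$
Choose $j_0$ large, $\gamma$ small, and then $C_2$ large. The last display contradicts (6) whenever $\delta\ge C_2N^{-\alpha/d}$.

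For such $\delta$ we have $2^j\le CN^{\alpha/(\alpha+d)}$, and hence $t_j\ge cN^{d/(2\alpha+2d)}$. There are $O(\log^2N)$ pairs $(\delta,j)$, so the total exceptional probability decays faster than any power of $N$. Since $\rho\le1$, the bound $CN^{-\alpha/d}$ holds in expectation. ∎

## Appendix G: Proof of the Upper Bounds in Theorem 4.1

The case $P=1$ is trivial. For $P\ge n$, exact fits exist because $\varphi$ is one, and we apply Appendix F after discarding any measurements beyond $n+1$. For the remaining cases put $a=\alpha/(2\alpha+d)$.

### G.1 The Case $P\ge2$

Let $t$ be the vector-valued function obtained by stacking a finite $\eta/2$-net of $\mathcal W$. The matrix $J=\int t\varphi^\top$ has a block within $\eta/2$ of $\int\varphi\varphi^\top$, so it has a bounded left inverse.

Put $m=J\Sigma\varphi$. The statistic $\theta(y_1)s(y_1)s(y_2)t(y_2)$ has mean $\int\theta m$ and second moment at most $C\|\theta\|_2^2$. Use its sample means to estimate the coefficients of $m$ in an orthonormal basis of the space in (F2). With $M\asymp N^{d/(2\alpha+d)}$,
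$$\mathbb E\|\hat m-m\|_2^2\le C\big(M^{-2\alpha/d}+M/N\big)\le CN^{-2a}.$$

Choose $\psi\in\mathcal W$ and $\hat A$ with $\|\hat A\|\le\|t\|_\infty$ to minimize $\|\hat A\psi-\hat m\|_2$. Then $\|\hat A\psi-m\|_2\le2\|\hat m-m\|_2$. Applying a bounded left inverse of $J\Sigma$ gives a bounded matrix $A$ with
$$\mathbb E\|A\psi-\varphi\|_2^2\le CN^{-2a}.\tag{7}$$
Hence $\hat V=V_\psi$ has risk at most $CN^{-a}$. ∎

### G.2 The Case $P=n-1$, $d\ge3$

Here $k=2\le d-1$, so Lemma 3.2 applies.

**Step 1: Choice of anchors.** Fix $\psi^0$ and $y_0$. By Lemma 3.1(b,c), there are $n$ adapted anchor tuples whose last points are mapped by $\psi^0$ to a basis. Apply Lemma 3.2 to each of them, with a common box $U$. Let $t_j$ be the uniform density of the last anchor in the $j$-th tuple, and put $t_U=(t_1,\dots,t_n)$. If the anchor cubes are small, then $\int t_U\psi^\top$ has a bounded inverse for all $\psi$ near $\psi^0$.

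Cover $\mathcal Y$ by finitely many such boxes, and then cover $\mathcal W$ by finitely many of the resulting neighborhoods. All constants below are then uniform.

**Step 2: Pilot estimate.** Compute $\psi$ as in G.1 from half of the examples. By (7) and Markov's inequality, $\|A\psi-\varphi\|_2\le N^{-a/4}$ outside an event of probability $CN^{-3a/2}$. This probability is smaller than the claimed rate, so we condition on a pilot satisfying the bound.

By (F3), $\|A\psi-\varphi\|_\infty\le CN^{-\gamma}$ for some $\gamma>0$. By (4), for large $N$ each matrix $J_U=\int t_U\varphi^\top$ has a bounded inverse. By (i), every output $s=v(u)\cdot\varphi$ satisfies
$$|\Lambda_\zeta s|\le C\big(|\zeta|+N^{-\gamma}\big).\tag{8}$$

**Step 3: From probes to data.** Suppose that $Z$ depends on auxiliary variables, which have a known law and are independent of $u$, and on the values of $s$ at at most $P$ auxiliary points $\mathbf y$. Suppose that $\mathbf y$ has a density $\pi\le C$. Average $Z$ over the auxiliary variables given $\mathbf y$, and multiply by $\pi(\mathbf y)$. The result can be evaluated on one training example. Under uniform queries its mean is $\mathbb EZ$, and its second moment is at most $C\,\mathbb EZ^2$.

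**Step 4: Variance reduction.** Fix $U$ and $j$, and use the $j$-th probe with random $\mathbf w$ and $\zeta$ as in (ii). Define
$$\Gamma(\zeta)=\frac{(|\zeta|+N^{-\gamma})^{-2}}{\mathbb E(|\zeta|+N^{-\gamma})^{-2}},\qquad Z=\Gamma(\zeta)\,\Theta\,s(w_n)\,\Lambda_\zeta s.$$
Since $\zeta$ is uniform on a disc, the denominator is at least $c\log N$. By (iii) and (8),
$$\mathbb EZ=\int_U\theta\,\big((J_U\Sigma\varphi)_j-b\cdot\psi\big),\qquad\mathbb EZ^2\le\frac{C\|\theta\|_2^2}{\log N},$$
where $b=\mathbb E[s(w_n)\Psi(\mathbf w)^{-1}s(\mathbf w)]$ and $s(\mathbf w)=(s(w_m))_{m\in[n]}$.

The function $(J_U\Sigma\varphi)_j-b\cdot\psi$ is bounded in $C^\alpha$. By Step 3 and (F2), the second half of the data estimates it with mean squared $L^2(U)$ error
$$C\Big(M^{-2\alpha/d}+\frac{M}{N\log N}\Big)\le C(N\log N)^{-2a},\qquad M\asymp(N\log N)^{d/(2\alpha+d)}.$$
The vector $b$ is a sum of $n$ expectations of bounded variables, each involving at most two values of $s$. By Step 3 it can be estimated with mean squared error $C/N$. We thus obtain an estimate $\hat m_U$ of $J_U\Sigma\varphi$ on $U$, with mean squared error $C(N\log N)^{-2a}$.

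**Step 5: A common basis.** Fix one box $U_1$ of the cover. The matrices
$$S_U=J_U\Sigma J_{U_1}^\top=\mathbb E\big[s(y_1)s(y_2)\,t_U(y_1)t_{U_1}(y_2)^\top\big]$$
have bounded inverses. Their sample means $\hat S_U$ have mean squared error $C/N$, and so have bounded inverses outside an event of probability $C/N$.

For every $U$ we have $S_U^{-1}J_U\Sigma\varphi=J_{U_1}^{-\top}\varphi$. Define $\hat\varphi(y)=\hat S_U^{-1}\hat m_U(y)$, where $U$ is the first box containing $y$. Let $\hat V$ be the span of its components. Then $\rho(\varphi,\hat V)\le C\|\hat\varphi-J_{U_1}^{-\top}\varphi\|_2$, and the risk is at most $C(N\log N)^{-a}$. ∎

## Appendix H: Proof of the Lower Bounds

### H.1 Reductions

**Base weights.** Choose a polynomial immersion $\varphi^*:\mathcal Y\to\Delta^n$ with positive, linearly independent entries. For instance, perturb the first $n-1$ uniform weights by small multiples of distinct nonconstant monomials that include $y_1,\dots,y_d$, and adjust the last weight.

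We may assume that $\varphi^*$ satisfies the hypothesis of Proposition 2.1. Indeed, no open piece of the hypersurface $\sum_ie^{f_i}=1$ lies in a hyperplane. A small polynomial perturbation therefore makes the values of $\log\varphi^*$ at $n+1$ points affinely independent.

For $L$ large and $\eta$ small, every map with unit sum in a small $C^\alpha$ ball around $\varphi^*$ belongs to $\mathcal W$ and has the form (1). All weights constructed below lie in this ball.

**Removing the inputs.** Let $\mu$ be a law on the unit ball of $\mathbb R^n$ whose density is the square of a smooth, radial, compactly supported function. We take $\eta$ smaller than the variance of its coordinates.

Since $\nu$ is atomless and inner regular, there are $K$ disjoint compact subsets of $\mathcal U$, each with measure between $K^{-1}-K^{-2}$ and $K^{-1}$. Assign them independent values from $\mu$. Extend this assignment to a continuous encoder with $|v|\le1$, using cutoffs with disjoint supports.

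Let $K\to\infty$ with $N$ fixed. With probability tending to one, the encoder is admissible and the $N$ inputs lie in distinct sets. Given inputs in distinct sets, the features are independent with law $\mu$. Since $\rho\le1$, it suffices to bound the Bayes risk when the features are drawn from $\mu$ independently of the inputs.

**Separation.** For $\varphi,\varphi'\in\mathcal W$ and $\dim V\le n$,
$$\rho(\varphi',V_\varphi)\le C\big(\rho(\varphi,V)+\rho(\varphi',V)\big).\tag{9}$$
This is trivial unless $\rho(\varphi,V)$ is small. In that case let $f_i\in V$ be a best approximation of $\varphi_i$. By (3), $\|a\cdot f\|_1\ge\eta|a|/2$, so the $f_i$ form a basis of $V$. Every element of $V$ of norm at most $2$ is then within $C\rho(\varphi,V)$ of $V_\varphi$, which gives (9).

Fix a subcube $U\subset\mathcal Y$ with $|U|\le\eta/2$. By (3), $\|a\cdot\varphi\|_{L^1(U)}\le\|a\cdot\varphi\|_{L^1(\mathcal Y\setminus U)}$. So if $\varphi'=\varphi$ outside $U$, the triangle inequality gives
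$$\rho(\varphi',V_\varphi)\ge\max_i\|\varphi_i'-\varphi_i\|_1.\tag{10}$$

**The case $P=1$.** Let $R(y)$ be a smooth family of rotations that fix $(1,\dots,1)$, are close to the identity, and equal it outside $U$. Since $n\ge3$ and $\varphi^*$ is nonconstant on $U$, we can arrange that $R\varphi^*\ne\varphi^*$. As $\mu$ is radial, these two weights give the same law of the data. By (9) and (10), $\mathcal R_N(1)\ge c$.

### H.2 Weights with Few Nearly Singular Queries

For $0<\delta<1/2$ define
$$\omega(\delta)=\begin{cases}1,&k\le0,\\ \delta,&k=1,\\ \delta^2\log(1/\delta),&k=2,\ d\ge3,\\ \delta^2,&k\ge3,\ d\ge3,\\ \delta^2\log^P(1/\delta),&k\ge2,\ d=2.\end{cases}$$

**Lemma H.1.** *Let $2\le P\le n$ and fix a small $C^\alpha$ neighborhood of $\varphi^*$. For each $\delta$ it contains weights $\varphi^0$ whose matrix $\Phi^0$ at uniform queries satisfies*
$$\mathbb E\min\{1,\delta^2/\sigma_{\min}(\Phi^0)^2\}\le C\omega(\delta).$$
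*If $k<d$, it also contains weights with $\mathbb P(\sigma_{\min}(\Phi^0)\le\delta)\le C\delta^k$.*

*Proof.* Let $\mathbf m(y)$ list the monomials of degree at most $\max\{n,\deg\varphi^*\}$. Let $G$ be a standard Gaussian matrix with $n-1$ rows. Take $G\mathbf m(y)$ as the first $n-1$ entries of $\varphi^0(y)$, and choose the last entry so that the sum is one. The event $\mathcal E$ that $\varphi^0$ lies in the given neighborhood has positive probability.

The value $\sigma_{\min}$ is at least $P^{-1/2}$ times the least distance from a row to the span of the other rows. A fixed invertible transformation turns the rows of $\Phi^0$ into $(1,G\mathbf m(y_j))$, and these are bounded on $\mathcal E$. Hence on $\mathcal E$,
$$\sigma_{\min}(\Phi^0)\ge c\min_j\operatorname{dist}\big(G\mathbf m(y_j),\operatorname{aff}\{G\mathbf m(y_i):i\ne j\}\big).$$

Fix the queries. Let $r_j$ be the distance from $\mathbf m(y_j)$ to the affine hull of the other $\mathbf m(y_i)$. Condition on the action of $G$ on the directions of that hull, which has dimension at most $P-2$. The $j$-th distance above is then $r_j$ times a chi variable with at least $(n-1)-(P-2)=k$ degrees of freedom.

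The polynomial $\prod_{i\ne j}(y-y_i)\cdot(y_j-y_i)/|y_j-y_i|$ has bounded coefficients and vanishes at every $y_i$ with $i\ne j$. Evaluating it at $y_j$ shows that $r_j\ge c\prod_{i\ne j}|y_j-y_i|$. So for every nonincreasing $F\ge0$,
$$\mathbb E\big[1_{\mathcal E}F(\sigma_{\min})\big]\le P\,\mathbb E\,F\Big(c\,\chi_k\prod_{i=2}^P|y_1-y_i|\Big).$$

Suppose independent positive variables satisfy $\mathbb P(Z_i\le x)\le Cx^{a_i}$. Then their product is at most $\delta$ with probability at most $C\delta^a\log^{m-1}(1/\delta)$, where $a=\min a_i$ occurs $m$ times. This holds because each $-\log Z_i$ is stochastically dominated by a constant plus an exponential variable of rate $a_i$.

Given $y_1$, our factors are independent with exponents $k,d,\dots,d$. This gives the second bound on average over $G$. For the first, write $\min\{1,\delta^2/x^2\}=\mathbb P(x\sqrt W\le\delta)$ with $W$ uniform on $[0,1]$, which adds one factor of exponent $2$. In each case, choose a realization in $\mathcal E$ that does no worse than the conditional average. ∎

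### H.3 The Lower Bound in Theorem 4.1 for $P\ge2$

Divide $U$ into $M$ congruent cubes. In the $j$-th cube place a rescaled smooth bump $b_j\ge0$ of height $\delta=c_0M^{-\alpha/d}$, with $\|b_j\|_1\asymp\delta/M$. Take $\varphi^0$ from Lemma H.1, or $\varphi^0=\varphi^*$ if $P>n$. For small $c_0$, the weights
$$\varphi_\tau=\varphi^0+\sum_{j=1}^M\tau_jb_j\,(e_1-e_2),\qquad\tau\in\{0,1\}^M,$$
lie in the ball of H.1.

Let $\tau$ and $\tau'$ differ only in coordinate $j$. Their query matrices differ by a matrix $E$ with $\|E\|\le C\delta$, and $E=0$ unless some query lies in the $j$-th cube. Suppose that $P\le n$ and $\sigma_{\min}(\Phi^0)\ge C_3\delta$, with $C_3$ large. Then $\Phi_\tau$ has full row rank, and its pseudoinverse $\Phi_\tau^+$ gives
$$\Phi_{\tau'}v=\Phi_\tau(I+\Phi_\tau^+E)v,\qquad\|\Phi_\tau^+E\|\le\frac{C\delta}{\sigma_{\min}(\Phi^0)}\le\frac12.\tag{11}$$

The square root of the density of $\mu$ is smooth and compactly supported. So for $\|A\|\le1/2$, the Hellinger distance between the laws of $v$ and $(I+A)v$ is at most $C\|A\|$. Applying $\Phi_\tau$ cannot increase this distance. The squared Hellinger distance between the laws of one example is therefore at most
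$$h_j=C\,\mathbb E\Big[1\{\text{some query lies in cube }j\}\,\min\{1,\delta^2/\sigma_{\min}(\Phi^0)^2\}\Big],$$
where the minimum is replaced by $1$ if $P>n$. An example meets at most $P$ cubes, so $\sum_jh_j\le C\omega(\delta)$.

Choose the smallest grid with $N\omega(\delta)\le c_1M$, where $c_1$ is small. For at least half of the indices $j$, any two laws of the full data that differ only in $\tau_j$ are then within total variation distance $\sqrt{Nh_j}\le1/2$. By Assouad's argument [17, Chapter 2], under the uniform prior every estimator gets each such $\tau_j$ wrong with probability at least $1/4$.

Given $\hat V$, let $\hat\tau$ minimize $\rho(\varphi_\tau,\hat V)$. By (9) and (10),
$$\rho(\varphi_\tau,\hat V)\ge c\,\frac{\delta}{M}\,\#\{j:\hat\tau_j\ne\tau_j\}.$$
Hence $\mathcal R_N(P)\ge c\delta$, where $N\omega(\delta)\asymp\delta^{-d/\alpha}$. Solving this relation gives the stated lower bounds. ∎

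### H.4 The Lower Bound in Theorem 4.2(b)

For $k=0$ this follows from Theorem 4.1. Let $1\le k\le d-1$. Take as true weights the $\varphi^0$ given by the second assertion of Lemma H.1 at scale $C_3\delta$, together with any admissible encoder.

Call an example *singular* if $\sigma_{\min}(\Phi^0)\le C_3\delta$. The expected number of singular examples is at most $CN\delta^k$. Choose the smallest grid with $N\delta^k\le c_1M$, so that $\delta\asymp N^{-\alpha/(k\alpha+d)}$. By Markov's inequality, with probability at least $1/2$, at least half of the cubes contain no query of a singular example. Set $\tau_j=1$ on exactly those cubes.

The weights $\varphi_\tau$ fit the singular examples with the true features. As in (11), they fit all other examples with features of norm at most $3/2\le B$. Thus $\varphi_\tau$ is an exact fit, and (10) gives $\rho(\varphi^0,V_{\varphi_\tau})\ge c\delta$. ∎
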